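\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newcommand{\RR}{\mathbb R}
\newcommand{\SSS}{\mathcal S}
\newcommand{\PP}{\mathcal P}
\newcommand{\UU}{\mathcal U}
\newcommand{\VV}{\mathcal V}
\newcommand{\EE}{\mathcal E}
\newcommand{\KK}{\mathcal K}
\newcommand{\MM}{\mathcal M}
\newcommand{\HH}{\mathcal H}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\newcommand{\pff}{\par\noindent{\bf Proof}. }
\newcommand{\dfn}{\par\medskip\noindent{\bf Definition}. }
\newcommand{\rf}{\par\smallskip\hangindent=1pc\hangafter=1\noindent}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf A SHORT PROOF OF ANALYTICITY OF}\smallskip
\centerline{\bf T FUNCTIONALS OF LOCATION AND SCATTER}
\bigskip

\begin{quote}
{\it Abstract}. Dudley, Sidenko and Wang proved that for $\nu>1$ the
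$t_\nu$ M-functional $(\mu,\Sigma)$ is uniquely defined on a weakly
open and dense set of laws on $\RR^d$, and is analytic there for the
dual bounded Lipschitz norm and, if $d=1$, for the Kolmogorov norm. A
short proof of this whole statement is given. Existence comes from a
decreasing sequence of matrices and a trace inequality, uniqueness from
Jensen's inequality, and analyticity from the series for $\log(1+x)$.
The same proof gives analyticity for the affinely invariant norm defined
by quadratic inequalities, and asymptotic normality of the estimators
with no tail condition and no empirical process theory.
\end{quote}

\section{Introduction}

This paper gives a new proof of the main theorem of Dudley, Sidenko and
Wang (2008, 2009). Their work will be cited as DSW, with the numbering
of the 2008 version.

Consider fitting an elliptical $t$ distribution with $\nu>1$ degrees of
freedom to a law $P$ on $\RR^d$ by maximizing the expected log
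likelihood. There is a unique best fit $(\mu_\nu,\Sigma_\nu)(P)$ exactly
when each affine subspace of dimension $q<d$ has probability less than
$(\nu+q)/(\nu+d)$. This condition comes from Kent and Tyler (1991), who
treated samples. D\"umbgen and Tyler (2005) and DSW treated general
laws. Theorem 9 of DSW says that the fit depends analytically on $P$
throughout this domain, and that the same holds for pure scatter when
$\nu>0$. All five parts of it are proved below in Theorem \ref{main}.
The existence and uniqueness on which it rests are proved in Theorems
\ref{scatter} and \ref{locscat}.

The original proof has two long stages. For existence, DSW show that the
negative log likelihood is coercive, that is, tends to $+\infty$ at the
edges of the parameter space. This takes separate arguments for small
and large eigenvalues, subsequences of eigenvectors, and an induction
along a chain of subspaces. For analyticity, they estimate the Lipschitz
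norm of each term of a matrix-valued Taylor series by way of mixed
second differences, and for the Kolmogorov norm they count critical
points of rational functions.

The simplest later treatment that I know is by D\"umbgen, Pauly and
Schweizer (2015); see also D\"umbgen and Tyler (2016). It covers many
loss functions besides those of $t$ type. It develops expansions in
matrix exponential coordinates, proves convexity along geodesics, and
deduces coercivity from the limiting slopes along them. The dependence
on $P$ is studied there to first order. For analyticity I know of no
earlier proof but that of DSW.

The proof here needs no coercivity, no matrix exponentials and no
term-by-term Lipschitz calculations. It has three steps. First, at a
solution of the likelihood equation, every increment of the objective is
an average of gaps in Jensen's inequality. This one identity gives
global minimality, uniqueness and a positive definite Hessian
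(Proposition \ref{jensen}). So it only remains to solve the equation.
Second, iterating it from a large multiple of the identity produces a
decreasing sequence, and one trace inequality shows that the limit is
nonsingular (Theorem \ref{scatter}). Third, increments of the objective
involve the law only through the integral of $\log(1+f)$, where $f$ is a
bounded scalar function, linear in the increment. Analyticity for a
given norm then follows from a geometric bound on the powers $f^k$
(Proposition \ref{criterion}). For the bounded Lipschitz norm that bound
is just $\|f^k\|_{BL}\le\|f\|_{BL}^k$.

The bound is equally easy for the norm defined by positivity sets of
quadratic polynomials. Thus degree 2 suffices for analyticity, where
Corollary 24 of DSW gives $k$ derivatives using degree $2k+4$. The
Kolmogorov norm is handled as the case $d=1$. A third application gives
asymptotic normality (Corollary \ref{clt}). The further results of DSW,
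on their spaces of rational functions and the dual norms, ranks of
limiting covariances, uniformity, and the extension to all laws on
$\RR$, are not treated.

Several ingredients are borrowed. Existence proofs based on the
estimating equation go back to Maronna (1976) and Huber (1981, Chapter
8), under stronger conditions on the law. Monotone iteration and the use
of traces belong to that tradition; see also Tyler (1988) and Kent and
Tyler (1991) for samples. The point here is that the count
(\ref{count}) below reaches the sharp condition, for every law. The
Jensen step can be seen as the tangent-line form of the geodesic
convexity observed by Auderset, Mazza and Ruh (2005) and Wiesel (2012).
The variance in it appears in D\"umbgen and Tyler (2016, Example 3.8),
and a related determinant inequality is in Ball (1989). The necessity of
the subspace condition is essentially due to Tyler (1988). The plan of
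applying the analytic implicit function theorem is that of DSW. That
theorem and the other standard facts needed about analytic maps are
stated in the Appendix.

\section{Definitions and preliminaries}

Borel probability measures on $\RR^d$ will be called {\it laws}. The
space $\SSS_d$ of real symmetric $d\times d$ matrices has the inner
product $\langle A,B\rangle:=\trace(AB)$, with norm $\|A\|$. The
positive definite matrices form an open subset $\PP_d$. We write
$A\le B$ if $B-A$ is nonnegative definite. On $\PP_d$, inversion
reverses this order. A prime denotes a transpose.

Fix $\nu>0$ and put $a:=\nu+d$. For laws $Q$ and $P$, the adjusted
negative $t_\nu$ log likelihoods for pure scatter and for location and
scatter are
\begin{align*}
QH_\nu(A)&:=\frac12\log\det A+\frac a2\int
 \log\frac{\nu+y'A^{-1}y}{\nu+y'y}\,dQ(y),\\
Ph_\nu(\mu,\Sigma)&:=\frac12\log\det\Sigma+\frac a2\int
 \log\frac{\nu+(y-\mu)'\Sigma^{-1}(y-\mu)}{\nu+y'y}\,dP(y).
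\end{align*}
Here $A,\Sigma\in\PP_d$ and $\mu\in\RR^d$, and both integrands are
bounded in $y$. A unique absolute minimizer, when there is one, is
called the {\it M-functional} of the law.

\dfn A law $Q$ belongs to $\UU_{d,a}$ if $Q(V^c)>(d-q)/a$ whenever $V$
is a linear subspace of $\RR^d$ of dimension $q$ with $0\le q<d$. The
set $\VV_{d,a}$ is defined in the same way with affine subspaces.
\medskip

Since $a>d$, both sets contain every absolutely continuous law, so they
are weakly dense.

It is convenient to use $C=A^{-1}$ as the variable. Let
$L_Q(C):=2QH_\nu(A)$, and for $\Delta\in\SSS_d$ let
$$
Z_C(y):=\frac{yy'}{\nu+y'Cy},\qquad
f_\Delta(y):=\langle\Delta,Z_C(y)\rangle=\frac{y'\Delta y}{\nu+y'Cy}.
$$
Then $\|Z_C\|\le\|A\|$ and $|f_\Delta|\le\|A\|\|\Delta\|$ everywhere.
If $C$ and $C+\Delta$ are in $\PP_d$, the definitions give
\begin{equation}\label{incr}
L_Q(C+\Delta)-L_Q(C)=a\int\log(1+f_\Delta)\,dQ-\log\det(I+A\Delta).
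\end{equation}
As $Z_C$ is bounded, we can differentiate repeatedly under the integral
near $\Delta=0$. So $L_Q$ is smooth, with gradient
\begin{equation}\label{grad}
\nabla L_Q(C)=T(A)-A,\qquad
T(A):=a\int\frac{yy'}{\nu+y'A^{-1}y}\,dQ(y).
\end{equation}
The critical points of $QH_\nu$ are therefore the fixed points of $T$
in $\PP_d$.

\section{Pure scatter}

We begin with what follows from having a fixed point.

\begin{prop}\label{jensen}
Let $Q$ be any law. Suppose that $A\in\PP_d$ and $T(A)=A$, and let
$C=A^{-1}$. Then:

\noindent{\rm (a)} $L_Q(D)>L_Q(C)$ for all $D\ne C$ in $\PP_d$;

\noindent{\rm (b)} the Hessian $\HH:\SSS_d\to\SSS_d$ of $L_Q$ at $C$ is
positive definite;

\noindent{\rm (c)} $Q\in\UU_{d,a}$.
\end{prop}

\pff Write $C=B'B$ with $B$ square, put $x:=By$, and define
$$
w_0:=\frac{\nu}{\nu+|x|^2},\qquad
w_i:=\frac{x_i^2}{\nu+|x|^2}\quad(1\le i\le d).
$$
For each $y$ these weights sum to 1, and $w_0>0$. The diagonal entries
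of the equation $BT(A)B'=BAB'=I$ read
\begin{equation}\label{weights}
a\int w_i\,dQ=1\qquad(1\le i\le d).
\end{equation}
We remain free to multiply $B$ on the left by an orthogonal matrix.

Given $\Delta\ne0$ in $\SSS_d$, choose $B$ so that
$\Delta=B'\diag(\delta_1,\dots,\delta_d)B$, and set $\delta_0:=0$. Then
$f_\Delta=\sum_iw_i\delta_i$, and $A\Delta$ has eigenvalues
$\delta_1,\dots,\delta_d$. By (\ref{incr}) and (\ref{weights}),
whenever $C+t\Delta\in\PP_d$,
\begin{multline*}
L_Q(C+t\Delta)-L_Q(C)\\
=a\int\Big[\log\sum_{i=0}^dw_i(1+t\delta_i)
 -\sum_{i=0}^dw_i\log(1+t\delta_i)\Big]\,dQ.
\end{multline*}
The bracket is nonnegative by Jensen's inequality. Its second derivative
at $t=0$ is the variance $\sum_iw_i\delta_i^2-(\sum_iw_i\delta_i)^2$.
Take $j$ with $\delta_j\ne0$. By (\ref{weights}), the set where $w_j>0$
has positive probability. On it the distinct values $\delta_0$ and
$\delta_j$ both have positive weight, so the variance is strictly
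positive, as is the bracket for $t\neq0$. This proves (a) and (b).

For (c), given a linear subspace $V$ of dimension $q<d$, choose $B$ so
that $V=\{y:x_{q+1}=\dots=x_d=0\}$. The function $\sum_{i>q}w_i$
vanishes on $V$, is less than 1 everywhere, and has integral
$(d-q)/a>0$. Hence $Q(V^c)>(d-q)/a$. \qed

\begin{thm}\label{scatter}
Let $\nu>0$. If $Q\in\UU_{d,a}$, then $QH_\nu$ has exactly one critical
point $A_\nu(Q)$, and this is its unique absolute minimizer. If
$Q\notin\UU_{d,a}$, it has no critical point.
\end{thm}

\pff By Proposition \ref{jensen} we need only find a fixed point when
$Q\in\UU_{d,a}$. Such a $Q$ is not carried by a proper linear subspace,
so $T$ maps $\PP_d$ into itself. From (\ref{grad}), $T$ preserves order
and
\begin{equation}\label{tr}
\trace\big(A^{-1}T(A)\big)=\int\psi(y'A^{-1}y)\,dQ(y),\qquad
\psi(s):=\frac{as}{\nu+s}.
\end{equation}
For $A=tI$ the integral tends to 0 as $t\to\infty$. So we can fix $t$
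with $\trace T(tI)\le t$, and then $T(tI)\le tI$. It follows that the
matrices $A_0:=tI$, $A_{k+1}:=T(A_k)$ decrease to a limit $A\ge0$, while
$y'A_k^{-1}y$ increases to a limit $s(y)\in[0,\infty]$. Let
$k\to\infty$ in $A_{k+1}=T(A_k)$ and in
$\trace(A_k^{-1}A_{k+1})\le d$. By (\ref{tr}) and bounded convergence,
\begin{equation}\label{limit}
A=a\int\frac{yy'}{\nu+s}\,dQ,\qquad \int\psi(s)\,dQ\le d,
\end{equation}
where $1/\infty:=0$ and $\psi(\infty):=a$.

Let $V$ be the range of $A$ and $q$ its dimension. Take orthonormal
coordinates in which $A=\diag(\lambda_1,\dots,\lambda_d)$, with
$\lambda_i>0$ just for $i\le q$. For each $\varepsilon>0$ we have
$A_k\le A+\varepsilon I$ for large $k$, so
$s(y)\ge\sum_{i=1}^dy_i^2/(\lambda_i+\varepsilon)$. Letting
$\varepsilon\downarrow0$ shows that $s=\infty$ off $V$ and that
$s\ge\sum_{i\le q}y_i^2/\lambda_i$ on $V$. Thus by (\ref{limit}),
\begin{equation}\label{count}
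d\ \ge\ aQ(V^c)+\sum_{i\le q}\frac{a}{\lambda_i}
 \int_V\frac{y_i^2}{\nu+s}\,dQ\ =\ aQ(V^c)+q.
\end{equation}
Since $Q\in\UU_{d,a}$, this forces $q=d$. So $A\in\PP_d$,
$s(y)=y'A^{-1}y$, and (\ref{limit}) gives $A=T(A)$. \qed

\section{Location and scatter}

Location is absorbed into scatter by adding a coordinate, as in Kent and
Tyler (1991) and Kent, Tyler and Vardi (1994). The argument in this
section is theirs in condensed form; see also Dudley (2006, Theorem 12).

Let $\nu>1$. For a law $P$ on $\RR^d$ let $\widetilde P$ be its image
under $y\mapsto z:=(y',1)'\in\RR^{d+1}$. Replacing $(d,\nu)$ by
$(d+1,\nu-1)$ leaves $a$ unchanged. Let $e$ be the last standard basis
vector of $\RR^{d+1}$. The formula
\begin{equation}\label{block}
A(\mu,\Sigma):=\begin{pmatrix}\Sigma+\mu\mu'&\mu\\ \mu'&1\end{pmatrix}
=\begin{pmatrix}I&\mu\\0&1\end{pmatrix}
 \begin{pmatrix}\Sigma&0\\0&1\end{pmatrix}
 \begin{pmatrix}I&0\\ \mu'&1\end{pmatrix}
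\end{equation}
defines a bijection, polynomial in both directions, from
$\RR^d\times\PP_d$ onto $\Gamma:=\{A\in\PP_{d+1}:e'Ae=1\}$.

\begin{thm}\label{locscat}
Let $\nu>1$. Then $P\in\VV_{d,a}$ if and only if
$\widetilde P\in\UU_{d+1,a}$. In that case $Ph_\nu$ has exactly one
critical point $(\mu_\nu,\Sigma_\nu)(P)$. It is the unique absolute
minimizer, and $A(\mu_\nu,\Sigma_\nu)=A_{\nu-1}(\widetilde P)$.
Otherwise $Ph_\nu$ has no critical point.
\end{thm}

\pff A linear subspace of $\RR^{d+1}$ that misses $\{z:e'z=1\}$ is
$\widetilde P$-null, and imposes no condition since $a>d+1$. The other
linear subspaces, of dimension $q+1$, are exactly the spans of the sets
$J\times\{1\}$ with $J\subset\RR^d$ affine of dimension $q$. Such a span
has probability $P(J)$. The first assertion follows.

For $A=A(\mu,\Sigma)$, the factorization (\ref{block}) gives
$\det A=\det\Sigma$ and $z'A^{-1}z=1+(y-\mu)'\Sigma^{-1}(y-\mu)$. Hence
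$Ph_\nu(\mu,\Sigma)=\widetilde PH_{\nu-1}(A)$. By Theorem \ref{scatter}
it now suffices to show that $\widetilde PH_{\nu-1}$ and its restriction
to $\Gamma$ have the same critical points.

Form $T$ with $\widetilde P$ and $\nu-1$. Since $e'z=1$ almost surely,
for every $A\in\PP_{d+1}$ we have
$\trace(A^{-1}T(A))+(\nu-1)e'T(A)e=a$. In terms of $E:=T(A)-A$ this is
\begin{equation}\label{corner}
\trace(A^{-1}E)+(\nu-1)e'Ee=(\nu-1)(1-e'Ae).
\end{equation}
So $E=0$ implies $A\in\Gamma$. Conversely, by (\ref{grad}) the gradient
of $\widetilde PH_{\nu-1}$ with respect to $A$ is $-A^{-1}EA^{-1}/2$. At
a critical point of the restriction it is a multiple of $ee'$, so
$E=\lambda Aee'A$ for some real $\lambda$. Then (\ref{corner}) becomes
$\nu\lambda=0$, and $E=0$. \qed

\section{Analyticity of $t$ functionals}

Let $BL$ be the Banach space of bounded Lipschitz real functions on
$\RR^d$, with $\|f\|_{BL}:=\sup|f|+\mathrm{Lip}(f)$. Since
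$\mathrm{Lip}(fg)\le\sup|f|\,\mathrm{Lip}(g)+\sup|g|\,\mathrm{Lip}(f)$,
we have the familiar inequality
\begin{equation}\label{alg}
\|fg\|_{BL}\le\|f\|_{BL}\|g\|_{BL}.
\end{equation}
The dual space $BL^*$ contains the space $\MM$ of finite signed Borel
measures, acting by $\phi(f):=\int f\,d\phi$. Its norm
$\|\cdot\|_{BL}^*$ metrizes weak convergence of laws [Dudley (2002,
Theorem 11.3.3)]. Functionals are applied entry by entry to matrices and
vectors of functions. On $\MM$ we also use
$$
\|\phi\|_{\EE}:=\sup_p|\phi(\{p>0\})|,
$$
where $p$ ranges over polynomials of degree at most 2, and for $d=1$ the
Kolmogorov norm $\|\phi\|_{\KK}:=\sup_x|\phi((-\infty,x])|$.

\dfn Let $X$ be $BL^*$ or $\MM$, equipped with a seminorm. Let
$\overline X$ be the Banach space obtained by factoring out the null
vectors and completing. A functional defined on a set of laws is
{\it analytic at} $Q$ for the seminorm if there is an analytic map on an
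open neighborhood $N$ of $Q$ in $\overline X$ such that, at every law in
$N$, the functional is defined and agrees with that map.
\medskip

The next criterion serves for all the norms in this paper.

\begin{prop}\label{criterion}
Let $\nu>0$, $Q\in\UU_{d,a}$, $A=A_\nu(Q)$ and $C=A^{-1}$. Suppose that
for some $K<\infty$,
\begin{equation}\label{powers}
|\phi(f_\Delta^k)|\le(K\|\Delta\|)^k\|\phi\|\qquad
(\phi\in X,\ \Delta\in\SSS_d,\ k\ge1).
\end{equation}
Then $A_\nu$ is analytic at $Q$ for the seminorm of $X$.
\end{prop}

\pff By (\ref{powers}), $p_k(\Delta)(\phi):=\phi(f_\Delta^k)$ defines an
element $p_k(\Delta)$ of the dual $\overline X{}^*$, of norm at most
$(K\|\Delta\|)^k$. It is a homogeneous polynomial of degree $k$ in
$\Delta$. (Its coefficients lie in $\overline X{}^*$, being finite
linear combinations of its values.) So
$$
g(\Delta):=\sum_{k\ge1}\frac{(-1)^{k-1}}k\,p_k(\Delta)
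$$
is analytic from some ball $W=\{\|\Delta\|<r\}$ into $\overline X{}^*$.
Take $r<1/\|A\|$, so that $C+\Delta\in\PP_d$ and $\sup|f_\Delta|<1$ for
$\Delta\in W$. The function
$$
\Lambda(\phi,\Delta):=a\,g(\Delta)(\phi)-\log\det(I+A\Delta)
$$
is analytic on $\overline X\times W$. For any law $R$, integrating the
uniformly convergent series for $\log(1+f_\Delta)$ in (\ref{incr}) gives
$\Lambda(R,\Delta)=L_R(C+\Delta)-L_R(C)$.

The analytic map $\nabla_{\!\Delta}\Lambda$ therefore vanishes at
$(Q,0)$. Its derivative in $\Delta$ there is $\HH$, which is invertible
by Proposition \ref{jensen}(b). The implicit function theorem (Theorem
\ref{ift}) gives an analytic map $\phi\mapsto\Delta(\phi)\in W$, on a
neighborhood of $Q$, with
$\nabla_{\!\Delta}\Lambda(\phi,\Delta(\phi))=0$. If $R$ is a law in that
neighborhood, then $C+\Delta(R)$ is a critical point of $L_R$. So by
Theorem \ref{scatter}, $R\in\UU_{d,a}$ and
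$A_\nu(R)=(C+\Delta(R))^{-1}$. \qed
\medskip

Here is the main theorem, lettered as in DSW (Theorem 9), with the norm
$\|\cdot\|_{\EE}$ added. Its first two parts concern their function
$$
F(\phi,A):=\tfrac12\,\phi(aZ_C-A)\in\SSS_d,\qquad
\phi\in BL^*,\quad A=C^{-1}\in\PP_d.
$$

\begin{thm}\label{main}
Let $d\ge1$, $\nu>0$ and $a=\nu+d$.

\noindent{\rm (a)} $F$ is well defined and analytic on
$BL^*\times\PP_d$.

\noindent{\rm (b)} If $Q\in\UU_{d,a}$, the derivative of $F$ with
respect to $C$ at $(Q,A_\nu(Q))$ is invertible.

\noindent{\rm (c)} $A_\nu$ is analytic at every $Q\in\UU_{d,a}$, both
for $\|\cdot\|_{BL}^*$ and for $\|\cdot\|_{\EE}$. In particular
$\UU_{d,a}$ is weakly open.

\noindent{\rm (d)} If $\nu>1$, then $(\mu_\nu,\Sigma_\nu)$ is analytic
at every $P\in\VV_{d,a}$ for the same two norms. In particular
$\VV_{d,a}$ is weakly open.

\noindent{\rm (e)} If $\nu>1$ and $d=1$, then $\mu_\nu$ and
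$\sigma_\nu^2=\Sigma_\nu$ are analytic at every $P\in\VV_{1,\nu+1}$ for
$\|\cdot\|_{\KK}$.
\end{thm}

\pff Fix $C=A^{-1}\in\PP_d$. Each $f_\Delta$ is bounded and has the
bounded gradient $2(\Delta y-f_\Delta(y)Cy)/(\nu+y'Cy)$. So each
$f_\Delta$, and in particular each entry of $Z_C$, is in $BL$. The
linear map $\Delta\mapsto f_\Delta$ from the finite-dimensional space
$\SSS_d$ into $BL$ has some finite norm $K$. By (\ref{alg}),
\begin{equation}\label{blpowers}
\|f_\Delta^k\|_{BL}\le(K\|\Delta\|)^k.
\end{equation}

(a): For small $\Delta$ we have
$Z_{C+\Delta}=Z_C/(1+f_\Delta)=\sum_{k\ge0}(-f_\Delta)^kZ_C$. By
(\ref{alg}) and (\ref{blpowers}), the entries of $Z_C$ are thus analytic
$BL$-valued functions of $C$. Now compose with matrix inversion and the
bilinear pairing of $BL^*$ with $BL$.

(b): By (\ref{grad}) the derivative is $\HH/2$, so Proposition
\ref{jensen}(b) applies.

(c): We check (\ref{powers}). For $\|\cdot\|_{BL}^*$ it follows from
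(\ref{blpowers}). For $\|\cdot\|_{\EE}$, let $M:=\|A\|\|\Delta\|$. Since
$|f_\Delta|\le M$,
$$
f_\Delta^k=\int_0^Mkt^{k-1}
\big(1_{\{f_\Delta>t\}}+(-1)^k1_{\{-f_\Delta>t\}}\big)\,dt.
$$
The two sets are given by the quadratic inequalities
$\pm y'\Delta y-t(\nu+y'Cy)>0$. By Fubini's theorem
$|\phi(f_\Delta^k)|\le2M^k\|\phi\|_{\EE}$ for $\phi\in\MM$, which gives
(\ref{powers}) with constant $2\|A\|$.

(d): Setting the last variable equal to 1 increases neither the $BL$
norm of a function on $\RR^{d+1}$ nor the degree of a polynomial. So for
either norm, $P\mapsto\widetilde P$ extends to a linear map of norm at
most 1. By Theorem \ref{locscat}, $(\mu_\nu,\Sigma_\nu)(P)$ is a
polynomial function of $A_{\nu-1}(\widetilde P)$, and each is defined
when the other is. Apply (c) with $(d+1,\nu-1)$.

(e): On the line, a set $\{p>0\}$ with $\deg p\le2$ is a union of at
most two disjoint open intervals. Hence
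$\|\phi\|_{\EE}\le4\|\phi\|_{\KK}$, and (e) follows from (d). \qed

\section{The delta-method}

Proposition \ref{criterion} also applies to a Hilbert seminorm, for
which the size of the empirical error is found by computing a variance.
This seminorm is an instance of the kernel distances between laws
studied, for example, by Gretton et al.\ (2012). Let $Q_n$ and $P_n$ be
the empirical measures of $n$ independent observations from $Q$ and $P$.

\begin{cor}\label{clt}
{\rm (a)} If $\nu>0$ and $Q\in\UU_{d,a}$, then
$\Pr(Q_n\notin\UU_{d,a})=O(1/n)$, and
$\sqrt n\,(A_\nu(Q_n)-A_\nu(Q))$ has a centered normal limit
distribution.

\noindent{\rm (b)} If $\nu>1$ and $P\in\VV_{d,a}$, the same holds for
$P_n$, $\VV_{d,a}$ and $(\mu_\nu,\Sigma_\nu)$.
\end{cor}

\pff Let $A=C^{-1}=A_\nu(Q)$. For a matrix $Z$ let $Z^{\otimes k}$ be
the vector of all ordered products of $k$ of its entries, which has
Euclidean length $\|Z\|^k$. For $\phi\in\MM$ set
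$$
\|\phi\|_C^2:=\sum_{k\ge1}(2\|A\|^2)^{-k}\,|\phi(Z_C^{\otimes k})|^2.
$$
Because $|Z_C^{\otimes k}|\le\|A\|^k$, the sum is finite and
$$
\mathrm E\,\|Q_n-Q\|_C^2\le\frac1n\sum_{k\ge1}2^{-k}=\frac1n.
$$
Also $f_\Delta^k$ is the inner product of $\Delta^{\otimes k}$ and
$Z_C^{\otimes k}$, so the Cauchy--Schwarz inequality gives
(\ref{powers}) with $K=\sqrt2\,\|A\|$. Thus $A_\nu$ is analytic at $Q$
for $\|\cdot\|_C$. By Markov's inequality, $Q_n$ falls outside the
corresponding neighborhood with probability $O(1/n)$.

In the proof of Proposition \ref{criterion} we have
$\nabla_{\!\Delta}\Lambda(\phi,0)=a\phi(Z_C)-A$, so the derivative of
$\Delta(\cdot)$ at $Q$ is $\phi\mapsto-a\HH^{-1}(\phi(Z_C))$. Taylor's
formula now gives
$$
A_\nu(Q_n)-A=a\,A\,\HH^{-1}\Big(\int Z_C\,d(Q_n-Q)\Big)A+O_p(1/n).
$$
Since $Z_C$ is bounded, (a) follows from the central limit theorem in
$\SSS_d$. For (b), apply (a) to $\widetilde P$, and then the ordinary
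delta-method to the polynomial inverse of (\ref{block}). \qed

\section{Appendix}

{\it Analytic maps between Banach spaces}. All spaces are real. A
continuous homogeneous polynomial of degree $k$ is a map
$x\mapsto m(x,\dots,x)$ with $m$ bounded and $k$-linear. A $C^\infty$
map $f$ on an open set is {\it analytic} if near each point $x_0$ it has
a uniformly convergent expansion $f(x_0+x)=\sum_{k\ge0}p_k(x)$ in such
polynomials, with $p_k$ of degree $k$.

The following standard facts were used; see Whittlesey (1965) or Chae
(1985). If such polynomials satisfy $\|p_k(x)\|\le M(K\|x\|)^k$ for all
$k$ and $x$, with $M$ and $K$ constant, then $\sum_kp_k$ is analytic
near 0. Bounded linear and bilinear maps are analytic. So are
compositions and derivatives of analytic maps. Lastly there is the
analytic implicit function theorem [Deimling (1985, Theorems 15.1 and
15.3)], needed only for a finite-dimensional unknown.

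\begin{thm}\label{ift}
Let $X$ be a Banach space and $Y$ a Euclidean space. Let $G$ be an
analytic map into $Y$ from a neighborhood of $(x_0,y_0)$ in $X\times Y$.
Suppose that $G(x_0,y_0)=0$ and that the derivative of $G$ in $y$ at
$(x_0,y_0)$ is invertible. Then on some neighborhood of $x_0$ there is
an analytic map $x\mapsto y(x)$ with $y(x_0)=y_0$ and $G(x,y(x))=0$.
\end{thm}

\bigskip
\centerline{REFERENCES}
\medskip

\rf {\sc Auderset}, C., {\sc Mazza}, C., and {\sc Ruh}, E. A. (2005).
Angular Gaussian and Cauchy estimation. {\it J. Multivariate Anal.}
{\bf 93} 180--197.

\rf {\sc Ball}, K. (1989). Volumes of sections of cubes and related
problems. In {\it Geometric Aspects of Functional Analysis},
{\it Lecture Notes in Math.} {\bf 1376} 251--260. Springer, Berlin.

\rf {\sc Chae}, S. B. (1985). {\it Holomorphy and Calculus in Normed
Spaces}. Dekker, New York.

\rf {\sc Deimling}, K. (1985). {\it Nonlinear Functional Analysis}.
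Springer, Berlin.

\rf {\sc Dudley}, R. M. (2002). {\it Real Analysis and Probability},
2nd ed. Cambridge University Press.

\rf {\sc Dudley}, R. M. (2006). Some facts about functionals of location
and scatter. {\it IMS Lecture Notes Monogr. Ser.} {\bf 51} 207--219;
arXiv:math/0612709.

\rf {\sc Dudley}, R. M., {\sc Sidenko}, S., and {\sc Wang}, Z. (2008).
Differentiability of M-functionals of location and scatter based on $t$
likelihoods. arXiv:0801.3052.

\rf {\sc Dudley}, R. M., {\sc Sidenko}, S., and {\sc Wang}, Z. (2009).
Differentiability of $t$-functionals of location and scatter.
{\it Ann. Statist.} {\bf 37} 939--960.

\rf {\sc D\"umbgen}, L., {\sc Pauly}, M., and {\sc Schweizer}, T.
(2015). M-functionals of multivariate scatter. {\it Statist. Surveys}
{\bf 9} 32--105; arXiv:1312.5594.

\rf {\sc D\"umbgen}, L., and {\sc Tyler}, D. E. (2005). On the breakdown
properties of some multivariate M-functionals. {\it Scand. J. Statist.}
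{\bf 32} 247--264.

\rf {\sc D\"umbgen}, L., and {\sc Tyler}, D. E. (2016). Geodesic
convexity and regularized scatter estimators. arXiv:1607.05455.

\rf {\sc Gretton}, A., {\sc Borgwardt}, K. M., {\sc Rasch}, M. J.,
{\sc Sch\"olkopf}, B., and {\sc Smola}, A. (2012). A kernel two-sample
test. {\it J. Mach. Learn. Res.} {\bf 13} 723--773.

\rf {\sc Huber}, P. J. (1981). {\it Robust Statistics}. Wiley, New York.

\rf {\sc Kent}, J. T., and {\sc Tyler}, D. E. (1991). Redescending
M-estimates of multivariate location and scatter. {\it Ann. Statist.}
{\bf 19} 2102--2119.

\rf {\sc Kent}, J. T., {\sc Tyler}, D. E., and {\sc Vardi}, Y. (1994).
A curious likelihood identity for the multivariate $t$-distribution.
{\it Commun. Statist. Simulation Comput.} {\bf 23} 441--453.

\rf {\sc Maronna}, R. A. (1976). Robust M-estimators of multivariate
location and scatter. {\it Ann. Statist.} {\bf 4} 51--67.

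\rf {\sc Tyler}, D. E. (1988). Some results on the existence,
uniqueness, and computation of the M-estimates of multivariate location
and scatter. {\it SIAM J. Sci. Statist. Comput.} {\bf 9} 354--362.

\rf {\sc Whittlesey}, E. F. (1965). Analytic functions in Banach spaces.
{\it Proc. Amer. Math. Soc.} {\bf 16} 1077--1083.

\rf {\sc Wiesel}, A. (2012). Geodesic convexity and covariance
estimation. {\it IEEE Trans. Signal Process.} {\bf 60} 6182--6189.

\end{document}
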